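# Value Pursuit Iteration: An Elementary Proof of the Finite-Sample Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Value Pursuit Iteration (VPI) fits each Bellman update by Orthogonal Matching Pursuit and adds the result to its dictionary of features. We give a short, self-contained proof of the finite-sample error bound that Farahmand and Precup stated for it. The proof has two main ideas. First, a sparse least-squares fit is nearly determined by its values at a few sample points, so a scalar Chernoff bound can replace covering numbers and empirical process theory. Second, one induction controls the approximation error of both the initial and the learned features. This induction also bypasses a lemma of the original proof that is false. We obtain explicit constants and correct two misprints in the statement.

## 1 Introduction

Approximate value iteration turns a reinforcement learning problem into a sequence of regression problems, and its accuracy depends on the features used to solve them. The VPI algorithm of Farahmand and Precup [1] selects features from a large dictionary by Orthogonal Matching Pursuit (OMP) and reuses earlier value functions as new features. Its guarantee, Theorem 3 of [1], bounds the error of every iteration and the loss of the final policy.

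The only earlier proof that we know is the one in [1]. Its statistical part follows Barron et al. [2] and imports two substantial results. One is the uniform relative deviation inequality of Lee et al. [3], in the form of Györfi et al. [4, Theorem 11.4]. The other is a covering number bound for truncated linear spans, which rests on Vapnik–Chervonenkis theory. Two applications of Bernstein's inequality follow, one of them to compare empirical and population $\mathcal L_1$-norms. Two separate propagation results then treat the initial and the learned features.

Our first idea removes both imported results. For a fit that uses $i$ features, we take the $i$ sample points at which the feature determinant is largest. The rounded values at these points determine the fit, up to $i/n$, on a region that contains the whole sample. Outside that region we charge the largest possible loss. There are few such descriptions, so a union bound suffices.

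Our second idea is that the claimed bounds grow fast enough to absorb all earlier errors. The distance from exact value iteration is never more than twice the latest bound. This one invariant replaces both propagation results. The comparison of $\mathcal L_1$-norms turns out to be unnecessary.

Several ingredients are borrowed. The union bound over descriptions is the sample compression argument of Littlestone and Warmuth [5], extended to nonzero empirical risk by Graepel et al. [6]. Approximate compression for regression is studied by David et al. [7] and Attias et al. [8]. Compressing a region of reliable prediction is akin to the method of El-Yaniv and Wiener [9]. Maximizing a determinant is the classical construction of Auerbach bases and barycentric spanners [10]. We keep three short arguments from the original route and prove them in full: the OMP rate [2], the Lipschitz comparison with exact value iteration [11], and the passage from iteration errors to policy loss [12, 13].

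To summarize, we prove the theorem using Markov's inequality, Cramer's rule, the Cauchy–Schwarz inequality and basic properties of Bellman operators.

## 2 Definitions

Consider a discounted Markov decision process with measurable state space $\mathcal X$, finite action set $\mathcal A$, transition kernel $P$ and discount factor $\gamma\in[0,1)$. Its mean reward satisfies $|r|\le R_{\max}$, and $Q_{\max}=R_{\max}/(1-\gamma)$. For a policy $\pi:\mathcal X\to\mathcal A$, write

$$(P^\pi Q)(x,a)=\int Q(y,\pi(y))\,P(dy|x,a),\qquad (T^*Q)(x,a)=r(x,a)+\gamma\int\max_{a'}Q(y,a')\,P(dy|x,a).$$

The action-value function of $\pi$ satisfies $Q^\pi=r+\gamma P^\pi Q^\pi$. The operator $T^*$ is a $\gamma$-contraction in the supremum norm. Its fixed point is $Q^*=Q^{\pi^*}$, where $\pi^*$ is an optimal policy. A policy is *greedy* for $Q$ if $\pi(x)$ maximizes $Q(x,\cdot)$ for every $x$. All functions are measurable, and $0\cdot\infty=0$.

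### 2.1 Norms and Dictionaries

Fix a distribution $\nu$ on $\mathcal X\times\mathcal A$ and let $\|\cdot\|$ be the $L_2(\nu)$-norm. The $L_1(\rho)$-norm is $\|\cdot\|_{1,\rho}$. A sample $Z_1,\dots,Z_n$ defines $\langle f,g\rangle_n=\frac1n\sum_j f(Z_j)g(Z_j)$ and the corresponding seminorm $\|\cdot\|_n$. Truncation to $[-B,B]$ is denoted by $\beta_B$.

A *dictionary* is a family of real functions, called *atoms*. Let $\mathcal B_{0,m}$ consist of the first $m$ atoms of the initial dictionary $\mathcal B_0$. Its $\mathcal L_1$-ball of radius $Q_{\max}$ is the compact set

$$\mathcal H=\Big\{\sum_{g\in\mathcal B_{0,m}}c_g\,g\;:\;\sum_g|c_g|\le Q_{\max}\Big\}.$$

Exact value iteration from $Q_0=0$ and its approximation errors are

$$U_k=(T^*)^kQ_0,\qquad \alpha_k=\min_{h\in\mathcal H}\|h-U_{k+1}\|.$$

By contraction, $\|U_{k+1}-U_k\|_\infty\le\gamma^kR_{\max}$.

## 3 VPI Algorithm

Given inputs $Z_j$ and responses $Y_j$, OMP starts from $f_0=0$. Step $i$ selects an atom maximizing $|\langle Y-f_{i-1},g\rangle_n|/\|g\|_n$ and lets $f_i$ be a least-squares fit on the atoms selected so far. Atoms that vanish on the sample are skipped. If all atoms vanish there, every $f_i$ is zero.

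VPI starts from $Q_0=0$ and the dictionary $\mathcal B_{0,m}$. For $k=0,\dots,K-1$ it does the following.

1. Draw $n$ transitions $(Z_j,R_j,X'_j)$ with $Z_j\sim\nu$, and put $Y_j=R_j+\gamma\max_{a'}Q_k(X'_j,a')$.
2. Run $N=\lceil c_0n\rceil$ steps of OMP.
3. Choose $i^*\in\{1,\dots,N\}$ minimizing $\|Y-\beta_{Q_{\max}}f_i\|_n^2+\kappa\, i\ln(n)/n$, and set $Q_{k+1}=\beta_{Q_{\max}}f_{i^*}$.
4. Add at most $m'$ atoms, computed from $Q_{k+1}$ and the current dictionary. One of them is $Q_{k+1}$.

We write $\varepsilon_k=T^*Q_k-Q_{k+1}$ and let $\pi_k$ be greedy for $Q_k$.

*Remark 1.* The pseudocode in [1] omits the truncation when it assigns $Q_{k+1}$. Appendices A and D of [1] analyze the truncated estimate, and so do we.

## 4 Theoretical Analysis

Section 4.1 gives a deterministic bound on the iteration errors, and Section 4.2 states the main theorem. Appendices A–D contain the proofs.

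### 4.1 Propagation of Function Approximation Error

**Definition 1.** Factor $\nu$ into its state marginal $\nu_{\mathcal X}$ and action probabilities $\pi_b$. Set

$$W(z)=\sup_{y,a'}\frac{1}{\pi_b(a'|y)}\frac{dP(\cdot|z)}{d\nu_{\mathcal X}}(y),\qquad C_{\nu\to\infty}^2=\int W\,d\nu,\qquad c_\nu(j)=\Big\|\frac{d(\nu(P^{\pi^*})^j)}{d\nu}\Big\|_\infty .$$

A coefficient is infinite if a density it requires does not exist or a denominator vanishes. We abbreviate $\lambda=\gamma C_{\nu\to\infty}$.

**Lemma 1.** *Let $\Delta>0$. Suppose that for $0\le k\le k_0$,*

$$\|\varepsilon_k\|^2\le\Delta+3\min_{h\in\mathcal H\cup\{Q_k\}}\|h-T^*Q_k\|^2.\tag{1}$$

*Let $b_k\in[0,\infty]$ satisfy $b_0^2\ge\Delta+3\alpha_0^2$ and*

$$b_k^2\ge\Delta+15\min\big\{\alpha_k^2+\lambda^2b_{k-1}^2,\ \ \gamma^{2k}R_{\max}^2+(1+\lambda)^2b_{k-1}^2\big\}\qquad(k\ge1).\tag{2}$$

*Then $\|\varepsilon_k\|\le b_k$ for $0\le k\le k_0$.*

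### 4.2 Finite Sample Error Bound for VPI

**Definition 2.** Let $\chi(\mu)=\|d\mu/d\nu\|$, with $\chi(\mu)=\infty$ if the density does not exist. For a distribution $\rho$ on $\mathcal X\times\mathcal A$ and policies $\pi'_1,\dots,\pi'_K$, put

$$S_k=\sum_{j\ge0}\gamma^j\Big[\chi\big(\rho(P^{\pi'_K})^j(P^{\pi^*})^{K-k}\big)+\chi\big(\rho(P^{\pi'_K})^jP^{\pi'_K}\cdots P^{\pi'_{k+1}}\big)\Big].$$

The two terms in brackets are the coefficients $c_{\mathrm{VI}_1}$ and $c_{\mathrm{VI}_2}$ of [1]. For $s\in[0,1]$, let

$$a_k=\frac{(1-\gamma)\gamma^{K-k-1}}{1-\gamma^{K+1}},\qquad C_{\mathrm{VI},\rho,\nu}(K;s)=\Big(\frac{1-\gamma}{2}\Big)^2\sup_{\pi'_1,\dots,\pi'_K}\sum_{k=0}^{K-1}a_k^{2(1-s)}S_k^2 .$$

**Assumption A1.**

- Each iteration uses $n\ge2$ i.i.d. transitions, drawn independently of all earlier data.
- $Q_{\max}\ge1$, and $|R_j+\gamma\max_{a'}Q(X_j',a')|\le Q_{\max}$ almost surely whenever $\|Q\|_\infty\le Q_{\max}$.
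- The atoms of $\mathcal B_0$ are bounded by $L$. Without loss of generality, $L\ge1$.
- $m=\lceil n^a\rceil$ for a fixed $a>0$, and $m'\le m/K$.

As in [1], the exponent $a$ is treated as a constant, the tuning constants $c_0,\kappa>0$ are chosen from $Q_{\max}$ and $a$, and the penalty must be large enough. We require

$$\kappa\ln n\ge32\,Q_{\max}^2\ln(6mn^4),\tag{3}$$

for which $\kappa\ge32(a+8)Q_{\max}^2$ suffices. The choice in the proof of [1, Theorem 6] has $\kappa\ln n\ge284\,Q_{\max}^4\ln(3mn)$, so it satisfies (3).

Finally, let $C_1(k)=\sum_{i=0}^{k-1}\gamma^{k-i}C_{\nu\to\infty}^{2(k-i)}$ and $C_2=(1+\lambda)^2/(1-\gamma)$.

**Theorem 2.** *Assume A1 and (3), and fix $0<\delta<1$. Put*

$$c=(392+8/c_0)L^2Q_{\max}^2+4\kappa,\qquad \Delta=c\sqrt{\frac{\ln(nK/\delta)}{n}}.$$

*Define $b_0^2=\Delta+3\alpha_0^2$ and, for $k\ge1$,*

$$b_k^2=\Delta+15\min\Big\{\alpha_k^2+C_1(k)\sum_{i=0}^{k-1}\gamma^{k-i}b_i^2,\ \ C_2\Big(\sum_{i=0}^{k-1}\gamma^{k-1-i}c_\nu(k-1-i)\,b_i^2+\gamma^k(2Q_{\max})^2\Big)\Big\}.$$

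*For each $0\le k<K$, we have $\|Q_{k+1}-T^*Q_k\|^2\le b_k^2$ with probability at least $1-\frac{(k+1)\delta}{2K}$. Moreover, let $\mathcal E(s)=\sum_{k=0}^{K-1}a_k^{2s}b_k^2$. For any $\rho$, with probability at least $1-\delta$,*

$$\|Q^*-Q^{\pi_K}\|_{1,\rho}\le\frac{2\gamma}{(1-\gamma)^2}\Big[\inf_{s\in[0,1]}C_{\mathrm{VI},\rho,\nu}^{1/2}(K;s)\,\mathcal E^{1/2}(s)+2\gamma^KQ_{\max}\Big].\tag{4}$$

This is Theorem 3 of [1] with $c_1=c_2=c/Q_{\max}^3$ and $c_3=15$. The proof also works for the smaller sequence defined by equality in (2), which does not involve $c_\nu$ or $C_2$.

*Remark 2 (Two misprints).* The statement in [1] gives the probability $1-k\delta/K$. Theorem 2 implies this for $k\ge1$, and for $k=0$ it is false. That statement also has $b_k$ in place of $b_k^2$ in $\mathcal E(s)$, although its proof produces $b_k^2$. The unsquared version holds for $K\ge2$ after enlarging the constants, and it is false for $K=1$. Appendix E proves these claims.

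## 5 Conclusion

The guarantee for VPI follows from a count of short descriptions of the fitted function and one induction along exact value iteration. Like the original analysis, ours uses only the latest learned atom as an approximant and needs fresh data at each iteration. It does not quantify the benefit of the other learned atoms.

## A Statistical Properties of Orthogonal Matching Pursuit

Let $(Z_j,Y_j)_{j=1}^n$, $n\ge2$, be i.i.d. copies of $(Z,Y)$ with $Z\sim\nu$ and $|Y|\le1$. Fix a dictionary of at most $M$ atoms. Write $\beta=\beta_1$ and $f^*(z)=\mathbb E[Y|Z=z]$. For a function $u(z,y)$, let $\mathsf Eu$ be its integral under the law of $(Z,Y)$, and let $\mathsf E_nu$ be its sample average.

The excess loss of $f$ is

$$\ell_f(z,y)=(f(z)-y)^2-(f^*(z)-y)^2=(f(z)-f^*(z))\,(f(z)+f^*(z)-2y).$$

If $|f|\le L$ with $L\ge1$, these two expressions give

$$|\ell_f|\le4L^2,\qquad \mathbb E[\ell_f|Z]=(f-f^*)^2(Z),\qquad \mathbb E[\ell_f^2|Z]\le16L^2\,\mathbb E[\ell_f|Z].\tag{5}$$

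The following standard Chernoff bound is our only concentration inequality.

**Lemma 3.** *Let $V_1,\dots,V_l$ be i.i.d. with mean $\mu$, $|V_j|\le B$ and $\mathbb EV_j^2\le4B\mu$. For $t>0$, each of the inequalities*

$$l\mu\le2\sum_jV_j+16Bt,\qquad 2\sum_jV_j\le3l\mu+16Bt$$

*holds with probability at least $1-e^{-t}$.*

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb Ee^{\pm V_j/(8B)}\le\exp\big(\frac{\pm\mu+\mu/2}{8B}\big)$. Multiply over $j$ and apply Markov's inequality. □

**Lemma 4 (Compression).** *Let $t>0$. With probability at least $1-2e^{-t}$, the following holds for all $i\ge0$. If $f$ is a linear combination of $i$ atoms that are linearly independent on the sample, and $\|f\|_n\le1$, then*

$$\|\beta f-f^*\|^2\le2\,\mathsf E_n\ell_{\beta f}+\frac{64\,(i\ln(3Mn^4)+t)}{n}.$$

*Proof.* A *code* of size $i\le n$ consists of atoms $g_1,\dots,g_i$, distinct indices $j_1,\dots,j_i\in\{1,\dots,n\}$, and numbers $w_1,\dots,w_i\in\frac1n\mathbb Z\cap[-\sqrt n,\sqrt n]$. Since $2n^{3/2}+1\le n^3$, there are at most $(Mn^4)^i$ codes of size $i$.

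Suppose that the matrix $(g_p(Z_{j_q}))_{p,q}$ is invertible. Let $\phi_1,\dots,\phi_i$ be the basis of $\mathrm{span}(g_1,\dots,g_i)$ with $\phi_p(Z_{j_q})=\mathbb I\{p=q\}$, and define

$$G=\{z:|\phi_p(z)|\le1\text{ for all }p\},\qquad \tilde f=\sum_pw_p\phi_p,\qquad u(z,y)=\begin{cases}\ell_{\beta\tilde f}(z,y)&z\in G,\\ 4&z\notin G.\end{cases}$$

For a singular matrix put $u=0$. For $i=0$, $G$ is the whole space and $\tilde f=0$.

*Every code generalizes.* Fix a code and condition on the $i$ observations that it names. Then $u$ is a fixed function with $|u|\le4$. Also $\mathsf Eu^2\le16\,\mathsf Eu$, by (5) on $G$ and trivially off $G$. Apply Lemma 3 to the other $n-i$ observations, with $B=4$ and $t_i=i\ln(2Mn^4)+t$. Each named observation contributes at most $12$ to $\sum_j(\mathsf Eu-2u(Z_j,Y_j))$. Hence

$$\mathsf Eu\le2\,\mathsf E_nu+(12i+64t_i)/n\tag{6}$$

except with probability $e^{-t_i}$. Summed over all codes, these probabilities total at most $\sum_{i\ge0}2^{-i}e^{-t}=2e^{-t}$.

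*Every $f$ has a good code.* Take the atoms of $f$, and choose the indices to maximize $|\det(g_p(Z_{j_q}))|$. The maximum is positive by linear independence. By Cramer's rule, $\phi_p(z)$ is the determinant with $Z_{j_p}$ replaced by $z$, divided by the original determinant. By maximality, *every sample point lies in $G$*.

Now $f=\sum_pf(Z_{j_p})\phi_p$, and $|f(Z_{j_p})|\le\sqrt n$ because $\|f\|_n\le1$. Obtain $w_p$ by rounding $f(Z_{j_p})$ toward zero to a multiple of $1/n$. Then $|f-\tilde f|\le i/n$ on $G$, so $|\ell_{\beta f}-u|\le4i/n$ there. Off $G$ we have $\ell_{\beta f}\le4=u$. Therefore

$$\|\beta f-f^*\|^2=\mathsf E\ell_{\beta f}\le\mathsf Eu+4i/n,\qquad \mathsf E_nu\le\mathsf E_n\ell_{\beta f}+4i/n.$$

Together with (6), this gives $\|\beta f-f^*\|^2\le2\mathsf E_n\ell_{\beta f}+(24i+64t_i)/n$. The claim follows from $24\le64\ln(3/2)$. □

The next lemma and its argument are due to Barron et al. [2, Theorem 2.3].

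**Lemma 5.** *If $h=\sum_gc_gg$ with $\sum_g|c_g|\,\|g\|_\infty\le L$, then the OMP iterates satisfy $\|Y-f_l\|_n^2\le\|Y-h\|_n^2+4L^2/l$ for $l\ge1$.*

*Proof.* Let $\xi_i=Y-f_i$ and $x_i=\|\xi_i\|_n^2-\|Y-h\|_n^2$. Let $\mu_i$ be the largest value of $|\langle\xi_i,g\rangle_n|/\|g\|_n$, or zero if all atoms are skipped. Orthogonality gives $\langle\xi_i,Y\rangle_n=\|\xi_i\|_n^2$, so

$$\|Y-h\|_n^2\ge2\langle\xi_i,Y-h\rangle_n-\|\xi_i\|_n^2\ge\|\xi_i\|_n^2-2L\mu_i.$$

Thus $x_i\le2L\mu_i$. The greedy step gives $x_{i+1}\le x_i-\mu_i^2$. If $x_l>0$, then all earlier $x_i$ are positive, and $1/x_{i+1}-1/x_i\ge\mu_i^2/x_i^2\ge1/(4L^2)$ for $i<l$. Summing gives $x_l\le4L^2/l$. □

**Theorem 6.** *Let $\theta\ge32\ln(3Mn^4)/n$, let $i^*$ minimize $\|Y-\beta f_i\|_n^2+\theta i$ over $1\le i\le N$, and put $\hat f=\beta f_{i^*}$. Fix $t>0$, $1\le l\le N$, and $h$ as in Lemma 5 with $L\ge1$. With probability at least $1-3e^{-t}$,*

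$$\|\hat f-f^*\|^2\le3\|h-f^*\|^2+\frac{8L^2}{l}+2\theta l+\frac{128L^2t}{n}.$$

*Proof.* OMP picks an atom that depends linearly on the earlier ones (on the sample) only when the residual is orthogonal to all atoms. From then on the fitted values stay fixed while the penalty grows, so no such step is selected. Also $\|f_{i^*}\|_n\le\|Y\|_n\le1$. Hence Lemma 4 applies to $f_{i^*}$, and

$$\|\hat f-f^*\|^2\le2(\mathsf E_n\ell_{\hat f}+\theta i^*)+\frac{64t}n\le2(\mathsf E_n\ell_{f_l}+\theta l)+\frac{64t}n\le2\mathsf E_n\ell_h+\frac{8L^2}l+2\theta l+\frac{64t}n.$$

The second step uses the choice of $i^*$ and the fact that truncation cannot increase the loss. The third is Lemma 5. Finally $|h|\le L$, so (5) and Lemma 3 give $2\mathsf E_n\ell_h\le3\|h-f^*\|^2+64L^2t/n$ except with probability $e^{-t}$. □

## B Propagation of Function Approximation Error: Proof for Section 4.1

*Proof of Lemma 1.* If $\lambda=\infty$, then $b_k=\infty$ for $k\ge1$ and the case $k=0$ is immediate. So assume $\lambda<\infty$. For bounded $Q,Q'$,

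$$|T^*Q-T^*Q'|^2(z)\le\gamma^2\int\sum_{a'}|Q-Q'|^2(y,a')\,P(dy|z)\le\gamma^2W(z)\,\|Q-Q'\|^2.$$

Integrating gives $\|T^*Q-T^*Q'\|\le\lambda\|Q-Q'\|$, as in [11, Lemma 5.11].

We prove by induction that

$$\|\varepsilon_k\|\le b_k\qquad\text{and}\qquad\|Q_{k+1}-U_{k+1}\|\le2b_k.$$

For $k=0$ both follow from (1), since $T^*Q_0=U_1$. For $k\ge1$, the induction hypothesis gives $\|Q_k-U_k\|\le 2b_{k-1}$, and so $\|T^*Q_k-U_{k+1}\|\le2\lambda b_{k-1}$. By the triangle inequality,

$$\min_{h\in\mathcal H}\|h-T^*Q_k\|\le\alpha_k+2\lambda b_{k-1},\qquad \|Q_k-T^*Q_k\|\le\gamma^kR_{\max}+2(1+\lambda)b_{k-1}.$$

Since $3(x+2y)^2\le15(x^2+y^2)$, (1) and (2) yield $\|\varepsilon_k\|\le b_k$. Both entries of the minimum in (2) are at least $\lambda^2b_{k-1}^2$, so $2\lambda b_{k-1}\le b_k$. Hence $\|Q_{k+1}-U_{k+1}\|\le\|\varepsilon_k\|+2\lambda b_{k-1}\le2b_k$. □

## C Error Propagation for Approximate Value Iteration

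This section gives the argument of Munos [12] and Farahmand et al. [13] for action-value functions.

**Lemma 7.** *For every $s\in[0,1]$ with $C_{\mathrm{VI},\rho,\nu}(K;s)<\infty$,*

$$\|Q^*-Q^{\pi_K}\|_{1,\rho}\le\frac{2\gamma}{(1-\gamma)^2}\Big[C_{\mathrm{VI},\rho,\nu}^{1/2}(K;s)\Big(\sum_{k<K}a_k^{2s}\|\varepsilon_k\|^2\Big)^{1/2}+\gamma^KQ_{\max}\Big].$$

*Proof.* Write $D_k=Q^*-Q_k$, $P_k=P^{\pi_k}$ and $P_*=P^{\pi^*}$. Greediness gives $P_*Q_k\le P_kQ_k$ and $P_kQ^*\le P_*Q^*$. Since $D_{k+1}=\gamma(P_*Q^*-P_kQ_k)+\varepsilon_k$,

$$\gamma P_kD_k+\varepsilon_k\le D_{k+1}\le\gamma P_*D_k+\varepsilon_k.$$

Iterating both bounds and using $|D_0|\le Q_{\max}$, we obtain

$$\begin{aligned}(I-\gamma P_K)(Q^*-Q^{\pi_K})&=\gamma(P_*-P_K)Q^*\le\gamma(P_*-P_K)D_K\\&\le\sum_{k<K}\gamma^{K-k}\big(P_*^{K-k}+P_K\cdots P_{k+1}\big)|\varepsilon_k|+2\gamma^{K+1}Q_{\max}.\end{aligned}$$

Apply the positive operator $(I-\gamma P_K)^{-1}=\sum_j\gamma^jP_K^j$ and integrate against $\rho$. We have $Q^*\ge Q^{\pi_K}$, $\int|\varepsilon_k|\,d\mu\le\chi(\mu)\|\varepsilon_k\|$ and $\gamma^{K-k}\le\gamma a_k/(1-\gamma)$. With $S_k$ evaluated at $\pi_1,\dots,\pi_K$, it follows that

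$$\|Q^*-Q^{\pi_K}\|_{1,\rho}\le\frac{\gamma}{1-\gamma}\Big[\sum_{k<K}\big(a_k^{1-s}S_k\big)\big(a_k^s\|\varepsilon_k\|\big)+2\gamma^KQ_{\max}\Big].$$

The Cauchy–Schwarz inequality finishes the proof. □

## D Proof of Theorem 2

We first show that, for each $k$, (1) fails with probability at most $\delta/(2K)$. Let $\omega=\sqrt{\ln(nK/\delta)/n}$, so that $\Delta=c\,\omega$ and $\omega\ge1/n$. If $\omega>1$, then (1) follows from $\|\varepsilon_k\|\le2Q_{\max}$. So assume $\omega\le1$.

Condition on the data of the earlier iterations. This fixes $Q_k$, a dictionary of at most $2m$ atoms, and a minimizer $h$ in (1). Either $h\in\mathcal H$ or $h$ is the atom $Q_k$ (note that $Q_0\in\mathcal H$). In both cases $h$ has an expansion with $\sum_g|c_g|\,\|g\|_\infty\le LQ_{\max}$. The regression function of the responses is $T^*Q_k$.

Divide the responses and $h$ by $Q_{\max}$. By (3), Theorem 6 applies with

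$$M=2m,\qquad \theta=\frac{\kappa\ln n}{nQ_{\max}^2},\qquad t=\ln\frac{6K}{\delta},\qquad l=\min\{N,\lceil1/\omega\rceil\}.$$

Thus, except with probability $\delta/(2K)$,

$$\|\varepsilon_k\|^2-3\|h-T^*Q_k\|^2\le L^2Q_{\max}^2\Big(\frac8l+\frac{128t}n\Big)+\frac{2\kappa\, l\ln n}{n}\le c\,\omega.$$

The last step uses $1/l\le(1+1/c_0)\omega$, $t/n\le3\omega^2\le3\omega$ and $l\ln(n)/n\le2\omega$. This is (1).

Next, keep only the term $i=k-1$ in each sum defining $b_k$. Since $\gamma C_1(k)\ge\lambda^2$, $c_\nu(0)=1$ and $C_2\ge(1+\lambda)^2$, the sequence $(b_k)$ satisfies (2). By a union bound and Lemma 1, with probability at least $1-(k+1)\delta/(2K)$ we have $\|\varepsilon_i\|\le b_i$ for all $i\le k$. Taking $k=K-1$ and applying Lemma 7 gives (4). □

## E Auxiliary Results on the Original Statements

The proof of Theorem 2 does not use this appendix.

**The unsquared sum for $K\ge2$.** Work on the event that $\|\varepsilon_k\|\le b_k$ for all $k$. There $\|\varepsilon_k\|^2\le2Q_{\max}b_k$. Since $C_{\nu\to\infty}\ge1$, (2) gives $2\gamma b_0\le b_1$. It also gives either $b_1\ge b_0$ or $b_1^2\ge\Delta+3\alpha_1^2$. As $\alpha_0\le\alpha_1+\gamma R_{\max}$, in both cases $b_0\le b_1+2\gamma Q_{\max}$. Hence

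$$\|\varepsilon_0\|^2\le\|\varepsilon_0\|\,b_1+2\gamma Q_{\max}b_0\le3Q_{\max}b_1.$$

Multiplying $c_2$ and $c_3$ by $25Q_{\max}^2$ produces a sequence with $b'_k\ge5Q_{\max}b_k$ for $k\ge1$. Since $a_0\le a_1$, we get $\sum_ka_k^{2s}\|\varepsilon_k\|^2\le\sum_ka_k^{2s}b'_k$. Lemma 7 now gives the bound as printed in [1].

**The unsquared sum fails for $K=1$.** Let $\mathcal X=[0,1]$ and $\mathcal A=\{-1,1\}$, with uniform next states and uniform $\nu=\rho$. Take $\gamma=1/10$ and reward $90a$ for action $a$, so $Q_{\max}=100$. Let the atoms be the Walsh functions of the state, starting with the constant $1$, and break ties toward action $-1$.

Then $Q_1$ does not depend on the action, so $\pi_1\equiv-1$ and the loss is $20$. Every $\chi$ in Definition 2 equals $\sqrt2$, and $b_0\le200$ for large $n$, whatever the value of $c_1$. The unsquared bound is then at most $\frac{0.2}{0.81}(\sqrt{2b_0}+20)<10$.

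**The bound for $k=0$ does not hold almost surely.** In the same example, let the rewards be $\pm90$ with independent fair signs. Then $T^*Q_0=0$, and $b_0\to0$ as $n\to\infty$. With probability $2^{-n}$ all rewards are positive. In that case OMP fits them exactly with one atom, and $\|\varepsilon_0\|=90$.

**Lemma 1 of [1] is false.** It asserts that every $Q_{\max}$-bounded sequence satisfies

$$\|Q_k-T^*Q_k\|^2\le C_2\Big(\sum_{i<k}\gamma^{k-1-i}c_\nu(k-1-i)\|\varepsilon_i\|^2+\gamma^k(2Q_{\max})^2\Big).$$

Its proof squares a one-sided bound on $Q^*-Q_k$. For a counterexample, fix $\gamma\in(0,1)$ and take states $0,1,2,3$, zero rewards and $Q_{\max}=1$. One action stays put, and the other moves from $x$ to $\min\{x+1,3\}$. Let $\pi^*$ always stay, and let $\nu(x,a)\propto\eta^x$ with $0<\eta<1$. Then $C_2$ and $c_\nu(2)$ are $O(1/\eta)$.

Set $Q_0=\dots=Q_{k-3}=0$ and $Q_{k-2}=\mathbb I\{x=3\}$, and perform two exact updates. The only nonzero error has $\|\varepsilon_{k-3}\|^2\le\eta^3$, so the right side is $O(\eta+\gamma^k/\eta)$. At state $0$ with the moving action, $Q_k=0$ and $T^*Q_k=\gamma^3$, so the left side is at least $\gamma^6/8$. The inequality fails for $\eta=\gamma^{k/2}$ and large $k$.
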